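# Search Delay in a Duplication Random Graph: Exact Exponents and a Lower Bound for Every Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the search for a random node in the growing duplication graph of Hamdi, Krishnamurthy and Yin, without deletions or Markov modulation. Each new node joins a uniform parent and, with probability $p$, each neighbor of that parent. A request is answered when it reaches the target or one of its neighbors. Let $p_c\approx0.567$ solve $pe^p=1$. For every $p\ne p_c$ we determine, in probability, the delay exponents of the random walk and of the best possible protocol. Below $p_c$, every protocol needs order $n$ steps on $n$ nodes, even with full knowledge of the graph, and for $1/2<p<p_c$ the random walk needs $n^{2p+o(1)}$ steps. Above $p_c$, both exponents jump to less than $0.889$. The degree-moment estimate of searchability has the correct exponent for the random walk when $p\le\sqrt2-1$. It is too small by a power of $n$ for every larger $p\ne p_c$.

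## I. INTRODUCTION

Hamdi, Krishnamurthy and Yin [1] model a social network by a graph whose nodes are duplicated and deleted, and use its degree distribution to assess how quickly it can be searched. This paper determines the search delay of their growing graph in the case $r=1$, $q=0$, $M=1$ of their notation. Deletions are excluded because they can disconnect the graph, and the delay need not then be finite.

> **Algorithm 1: Duplication graph with parameter $p\in(0,1)$**
>
> Start from a fixed simple connected graph with $n_0\ge2$ nodes. Given the graph $G_n$ with $n$ nodes, form $G_{n+1}$ as follows.
>
> **Step 1.** Pick a uniform node, the *parent*, and join a new node, its *child*, to it.
>
> **Step 2.** Join the child to each other neighbor of the parent, independently with probability $p$.

The *generation* $|z|$ of a node $z$ is $0$ for initial nodes and increases by one from parent to child.

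Choose a source $u$ and a target $v$ independently and uniformly in $G_n$. Let $N[v]$ consist of $v$ and its neighbors. A *protocol* produces a sequence of nodes starting at $u$, and its *delay* $\Delta$ is the number of steps until the sequence enters $N[v]$. The sequence may depend on the whole graph, its history and additional randomness, but not on $v$. It may jump between nonadjacent nodes. This definition includes adaptive rules, since an unfinished search has learned only that all its steps failed. The protocol of [1] is the simple random walk.

### Context: What can the degree distribution say about search?

Let $\bar d_1,\bar d_2$ be the first two moments of the expected degree distribution. Following [2], Lemma II.1 of [1] bounds the expected delay of the random walk by a constant times
$$\frac{n\,\bar d_1}{\bar d_2-\bar d_1}.\tag{1}$$
That lemma is stated for the fixed-size graph, and [1] proposes the degree distribution as a route to the searchability of the growing graph as well.

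The reasoning behind (1) is that each step reveals about $(\bar d_2-\bar d_1)/\bar d_1$ fresh, uniformly placed nodes. Duplication works against this. High-degree nodes inherit their neighbors from one another, and a typical target may be adjacent to none of them.

### Main Results and Paper Organization

*Notation:* Write $\operatorname{vol}(A)=\sum_{x\in A}\deg x$. "With high probability" (w.h.p.) refers to all the randomness together, as $n\to\infty$. Put
$$\lambda=\log(1/p),\qquad \kappa=p-\lambda,\qquad H(a)=a-a\log a,\qquad \phi(a)=H(a)-\lambda(1+a).$$
Thus $\kappa>0$ exactly when $p>p_c$. We have $\phi'(a)=\log(p/a)$, $\phi(0+)=-\lambda$ and $\phi(p)=\kappa$. Hence, for $p>p_c$, the function $\phi$ has a unique root $a_*\in(0,p)$. Let $p_1\approx0.589$ solve $p^2=\lambda(1-p^2)$. For $p>p_c$, the inequality $a_*\ge p^2$ holds exactly when $p\le p_1$.

**Result 1:** *Lower bound for every protocol.* Sec. II shows that, for $p\ne p_c$, the best achievable delay has exponent
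$$\tau_{\rm opt}=\begin{cases}1,&p<p_c,\\ \lambda(1+a_*),&p>p_c.\end{cases}$$
A local protocol that knows neither $n$ nor $p$ attains it.

**Result 2:** *Delay of the random walk.* Sec. III shows that, for $p\ne p_c$, the random walk has exponent
$$\tau_{\rm rw}=\begin{cases}1,&0<p\le1/2,\\ 2p,&1/2<p<p_c,\\ p+\lambda a_*,&p_c<p\le p_1,\\ p-p^2+\lambda,&p_1\le p<1.\end{cases}$$

**Result 3:** *Limits of the moment estimate.* Sec. IV shows that, among $p\ne p_c$, formula (1) has exponent $\tau_{\rm rw}$ exactly when $p\le\sqrt2-1$. For $\sqrt2-1<p\le p_1$ with $p\ne p_c$, no protocol at all attains (1).

These results concern the typical delay. The lower bounds also hold for the expected delay. No upper bound on the expected delay is claimed.

### Related Works

Algorithm 1 is the copying model of Lambiotte, Krapivsky, Bhat and Redner [3], who found that it densifies at $p=1/2$. Hermann and Pfaffelhuber [4] established the threshold $p_c$ for the variant without parent links.

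The closest work is by Dey, Maitra, Manthripragada and Terlov [5]. For $p<p_c$ they prove a power law and a local weak limit. For $p>p_c$ they show that a typical degree is $n^{\kappa+o(1)}$. They also compute adjacency probabilities given the genealogy, a representation used below. Their local limit yields Lemma B.1(i), which is the input to our linear lower bound. We include a short proof for a general initial graph.

Adamic et al. [6] analyzed search with look-ahead heuristically and observed that revisits slow it down. Rigorous results exist for other power-law models and for preferential attachment [7]–[9]. We know of no earlier determination of either search exponent for a duplication graph.

The proofs use the spine decomposition [10], Lyons's weighted second moment method for percolation on trees [11], and electrical network arguments [12].

## II. A LOWER BOUND FOR EVERY SEARCH PROTOCOL

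Fix a rooted spanning tree of the initial graph and add all parent–child edges. The result is a spanning tree of $G_n$ in which depth and generation differ by a bounded amount. In *generation search*, the request climbs to the root. It then makes a depth-first tour of the nodes of depth at most $d$, for $d=1,2,\dots$. Each node needs to know only its parent and children in this tree.

**Theorem II.1.** Consider Algorithm 1 with $p\ne p_c$, and let $\beta,\delta>0$.

1. If $p<p_c$, there is an $\varepsilon>0$ such that, for all large $n$, every protocol satisfies $\mathbf P(\Delta\le\varepsilon n)\le\beta$.
2. If $p>p_c$, then $\mathbf P(\Delta\le n^{\tau_{\rm opt}-\delta})\to0$ uniformly over all protocols.
3. Generation search satisfies $\Delta\le n^{\tau_{\rm opt}+\delta}$ w.h.p.

The proof is in Appendix E. A single tour of a spanning tree takes fewer than $2n$ steps, so part 1 is sharp up to a constant.

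*Remark 1. Outline of proof:* About $n^{H(a)}$ nodes have generation $a\log n$. Such a node is adjacent to a typical target with probability about $n^{-\lambda(1+a)}$. For $p>p_c$, the earliest generation among the target's neighbors is therefore about $a_*\log n$. Touring the nodes up to that generation costs $n^{H(a_*)}=n^{\tau_{\rm opt}}$. The lower bound shows that no other set of nodes covers typical targets more efficiently.

## III. DELAY OF THE RANDOM WALK

**Theorem III.1.** Consider Algorithm 1 with $p\ne p_c$. For every $\delta>0$, the delay of the simple random walk satisfies
$$n^{\tau_{\rm rw}-\delta}\le\Delta\le n^{\tau_{\rm rw}+\delta}\quad\text{w.h.p.}$$

The proof is in Appendix F. For $p>p_c$, define
$$\psi(a)=\phi(a)+p-\lambda a,\qquad b=\max(a_*,p^2),\qquad \sigma=\psi(b).$$
Substitution gives $\tau_{\rm rw}=2p-\sigma$. Since $\psi'(a)=\log(p^2/a)$,
$$\sigma=\sup_{a_*<a\le p}\psi(a)\le p^2+\kappa<1+\kappa<2p.\tag{2}$$
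We will also use the elementary inequalities
$$\lambda p<1-p<\lambda,\qquad \lambda(1+p)<p_c(1+p_c)<0.889\qquad(p>p_c).\tag{3}$$

*Remark 2. Outline of proof:* For $p>p_c$, the target's neighbors of generation $a\log n$ have total degree about $n^{\psi(a)}$, provided they exist. This suggests that $N[v]$ has stationary mass $n^{\sigma-2p}$. The main work is to show that bottlenecks do not change the hitting time. We do so by constructing flows along paths of bounded length, without estimating the mixing time.

*Remark 3. The transition is discontinuous:* As $p\uparrow p_c$, the exponent $\tau_{\rm rw}$ rises to $2p_c\approx1.134$, while $\tau_{\rm opt}=1$. Above $p_c$,
$$\tau_{\rm opt}\le\tau_{\rm rw}\le 2p-\psi(p)=\lambda(1+p)<0.889.$$
As $p\downarrow p_c$, we have $a_*\to p_c$, so both exponents tend to $p_c(1+p_c)$. In particular, sublinear search is impossible throughout the range $p<p_c$ in which [5] proves a power law.

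## IV. DISCUSSION: HOW FAR THE MOMENT ESTIMATE EXTENDS

**Corollary IV.1.** For Algorithm 1, the quantity (1) equals $n^{\tau_0+o(1)}$, where
$$\tau_0=1+\max(1,2p)-\max(1,2p+p^2).$$
If $p\le\sqrt2-1$, then $\tau_{\rm rw}=\tau_0$. If $p>\sqrt2-1$ and $p\ne p_c$, then $\tau_{\rm rw}>\tau_0$. If in addition $p\le p_1$, then $\tau_{\rm opt}>\tau_0$.

*Proof.* Let $m_k(n)=\mathbf E\sum_x(\deg x)^k$. A node of degree $d$ gains a neighbor with probability $(1+pd)/n$, and its child would have degree $1+\mathrm{Bin}(d,p)$. Hence
$$m_1(n+1)=\Big(1+\frac{2p}n\Big)m_1(n)+2,$$
$$m_2(n+1)=\Big(1+\frac{2p+p^2}n\Big)m_2(n)+\frac{2+4p-p^2}{n}\,m_1(n)+2.$$
It follows that
$$m_1=n^{\max(1,2p)+o(1)},\qquad m_2=n^{\max(1,2p+p^2)+o(1)}.\tag{4}$$
Since $G_n$ is connected, $m_2-m_1$ is at least both $(m_2-n)/2$ and $n-2$. It is therefore of order $m_2$, which gives $\tau_0$.

For $p\le\sqrt2-1$ we have $\tau_0=1$. For $\sqrt2-1<p<p_c$ we have $\tau_0<1$. For $p>p_c$, (2) and (3) give $\tau_{\rm rw}\ge p-p^2+\lambda>1-p^2=\tau_0$. Finally, on $(p_c,p_1]\subset(0.567,0.59)$,
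$$\tau_{\rm opt}\ge\lambda(1+p^2)>0.69>1-p^2.\qquad\blacksquare$$

This also affects the design question in [1] of choosing parameters to keep the delay small. On $(1/2,p_c)$, raising $p$ lowers the exponent of (1) but raises the true exponent of the random walk.

## V. NUMERICAL EXAMPLES

The table gives values of the formulas above, not simulations.

| $p$ | 0.40 | 0.50 | 0.55 | 0.60 | 0.80 |
|---|---|---|---|---|---|
| Moment estimate $\tau_0$ | 1 | 0.750 | 0.698 | 0.640 | 0.360 |
| Random walk $\tau_{\rm rw}$ | 1 | 1 | 1.100 | 0.751 | 0.383 |
| Best protocol $\tau_{\rm opt}$ | 1 | 1 | 1 | 0.666 | 0.237 |

## VI. CONCLUSION

For the growing duplication graph with $p\ne p_c$, this paper determined the typical delay exponents of the random walk and of the best protocol. Both jump at $p_c$, a transition that the first two degree moments do not detect. The value $p=p_c$ is left open. Deletions, Markov modulation and the fixed-size graph are not treated.

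## APPENDIX

### A. Continuous time and marked nodes

Let each node give birth at rate $1$, and call these births *ordinary*. Take independent coins $\xi(z,y)$ with heads probability $p$. A newborn $z$ is joined to a node $y$ other than its parent exactly when $y$ neighbors the parent and $\xi(z,y)$ is heads. The *genealogy*, consisting of the parent relation and the birth times, is independent of the coins. Let $t_n$ be the time at which there are $n$ nodes.

We use two marked versions of this process.

- **One mark.** The mark $v$ starts at a uniform node. The marked node has additional births at rate $1$, at each of which the mark *moves* to the child.
- **Two marks.** The pair $(u,v)$ starts with law $(1+\mathbf 1_{u=v})/(n_0(n_0+1))$. Marks on different nodes behave independently as above. A node carrying both has additional births at rate $2$. At these, both marks move with probability $1/2$, and each moves alone with probability $1/4$.

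Two marks separate almost surely and never meet again.

**Lemma A.1.** In both versions the graph at time $t_n$ has the law of $G_n$, and $t_n=\log n+O(1)$ almost surely. Given the unmarked history up to $t_n$, a single mark is uniform, and a pair has law $(1+\mathbf 1_{u=v})/(n(n+1))$.

*Proof.* The total birth rate is $n+1$ or $n+2$, whatever the state. So the holding times are independent of the jump chain, and $t_n-\log n$ converges almost surely. Assume the claim at size $n$. By the rates above, a given parent together with a given new position of the marks has probability
$$\frac1n\cdot\frac1{n+1},\qquad\text{respectively}\qquad\frac1n\cdot\frac{1+\mathbf 1_{u=v}}{(n+1)(n+2)}.$$
This is the claim at size $n+1$. ∎

The law of the pair is within $O(1/n)$ of two independent uniform nodes in total variation. We may therefore use the marks as source and target.

Fix a time, relabelled $0$, and a node $o$. Its *family* consists of $o$, its children born after time $0$, and their descendants. Distinct nodes have disjoint families. A *ray* $x(\cdot)$ starts at $o$ and, whenever its current node gives birth, either stays or moves to the child. Let $|x|_s$ count its moves up to time $s$. Rays that separate never meet again.

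Given $\varepsilon>0$ and $K\ge1$, a probability measure $\mu$ on rays has *type* $(\gamma,\eta)$ if, for $\mu$-almost every $x$ and all $s\ge0$,
$$|x|_s\le(\gamma+\varepsilon)s+K,\qquad \mu\{x':x'(s)=x(s)\}\le Ke^{-(\eta-\varepsilon)s}.\tag{5}$$

**Lemma A.2.** Fix $\varepsilon,\beta>0$ and $\gamma\in(0,1]$. The following hold for all large $K$.

(i) With positive probability, an unmarked family carries a measure of type $(\gamma,H(\gamma))$, determined by its genealogy.

(ii) In a family with one mark, the point mass at the mark's ray has type $(1,0)$ with probability at least $1-\beta$.

(iii) In such a family, let $\nu$ be the conditional law of the mark's ray given the genealogy. With probability at least $1-\beta$, there is a set of $\nu$-mass at least $1-\beta$ on which the normalized restriction $\nu'$ of $\nu$ has type $(1,1)$.

*Proof.* Count generations from $o$. In an unmarked family, $W(s)=e^{-\gamma s}\sum_z\gamma^{|z|}$ is a martingale of mean $1$. Its variance is at most $\int_0^\infty\gamma^2e^{(\gamma^2-2\gamma)s}ds<\infty$. Call its limit $W$. The corresponding limits $W^{z,s}$ for the family of $z$ from time $s$ define a measure $m$ on rays by
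$$m\{x:x(s)=z\}=e^{-\gamma s}\gamma^{|z|}W^{z,s}.$$
Under the probability measure $\mathbf E\,m$, the variable $|x|_j$ is Poisson with mean $\gamma j$. Also, for $\zeta>0$,
$$\mathbf E\,m\{x:W^{x(j),j}>e^{\zeta j}\}=\mathbf E[W;W>e^{\zeta j}]\le e^{-\zeta j}\,\mathbf EW^2.$$
By Borel–Cantelli, almost surely $m$-almost every ray satisfies $|x|_j/j\to\gamma$ and
$$m\{x':x'(j)=x(j)\}\le e^{-(H(\gamma)-o(1))j}.$$
So the set of rays for which $m$ satisfies (5) with $\eta=H(\gamma)$ increases to full measure as $K\to\infty$. Restricting and normalizing proves (i), since $\mathbf P(W>0)>0$.

Part (ii) holds because the mark moves at rate $1$. For (iii), take $\gamma=1$. By the spine decomposition [10], the genealogy of a marked family has density $W$ with respect to that of an unmarked family, and $\nu=m/W$. The almost sure statement just proved therefore applies to $\nu$. ∎

### B. The neighborhood of the target

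**Lemma B.1.**

(i) If $p<p_c$, then $\operatorname{vol}(N[v])$ is tight.

(ii) If $p>p_c$ and $\delta>0$, then $\operatorname{vol}(N[v])\le n^{\sigma+\delta}$ w.h.p.

(iii) If $p>p_c$ and $\varepsilon,\beta>0$, there is a set $U_n$, determined by the unmarked history, such that $\mathbf P(v\notin U_n)\le\beta+o(1)$ and every node has at most $n^{1-\tau_{\rm opt}+2\varepsilon}$ neighbors in $U_n$.

*Proof.* Use the one-mark process, and let $J(s)$ count the moves of the mark.

**Step 1: Weights.** We use two choices of node weights $\omega\in[0,1]$.

- The first is $\omega\equiv1$. Put $(\rho,\chi)=(0,1)$.
- For the second, call $z$ admissible if each node $z'$ among $z$ and its ancestors satisfies $|z'|\le(1+\varepsilon)s'+K$, where $s'$ is the birth time of $z'$. At time $s$, put $\omega(z)=p^{(1+\varepsilon)s+K-|z|}$ for admissible $z$, and $\omega(z)=0$ otherwise. Put $(\rho,\chi)=(\lambda,1/p)$.

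In both cases weights decay at rate at least $\rho$, and a child's weight is at most $\chi$ times its parent's. Set $g=p\chi-\rho$, which equals $p$ or $1-\lambda$. For $\theta>0$ define
$$d_\omega(y)=\sum_{z\sim y}\omega(z),\qquad X=\deg v,\qquad F=\sum_{y\sim v}d_\omega(y)^\theta,\qquad \Lambda=\theta g+p^{1+\theta}.$$
For the first weights and $\theta\le1$, we have $\operatorname{vol}(N[v])\le2F^{1/\theta}$.

**Step 2: Drift.** Let $\mathcal L_0$ denote the drift due to ordinary births and the passage of time. A prime denotes the value just after a move, and $\mathbf E_*$ averages over the coins of that move. Then $\mathcal L_0X=\mathbf E_*X'=1+pX$. We claim that for every $\delta>0$ there is a $C$ such that
$$\mathcal L_0F\le(\Lambda+\delta)F+C(X+X^\theta),\qquad \mathbf E_*F'\le pe^\delta F+C(X+X^\theta).\tag{6}$$

Fix $y\sim v$ and write $d=d_\omega(y)$. In the following list, $\delta'>0$ is arbitrarily small and $C$ depends on it.

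- Decay contributes at most $-\theta\rho d^\theta$.
- Each $z\sim y$ gives $y$ a new neighbor at rate $p$, of weight at most $\min(1,\chi\omega(z))$. The total contribution is at most $\theta p\chi\, d\max\{d^{\theta-1},(d+1)^{\theta-1}\}\le(\theta p\chi+\delta')d^\theta+C$. It vanishes if $d=0$.
- A child of $y$ raises $d$ by at most $1$. This contributes at most $\delta'd^\theta+C$.
- At rate $p$, a child of $y$ becomes a neighbor of $v$. Its weighted degree is at most $2$ plus an independent $p$-thinning of the weights of the other neighbors of $y$. The thinned sum has mean at most $pd$. Since weights are at most $1$, its centered $L^k$ norms are $O_k(\sqrt d)$. This contributes at most $(p^{1+\theta}+\delta')d^\theta+C$.

A child of $v$ adds a further term of at most $(X+1)^\theta$. Summing over $y$ gives the first inequality in (6).

At a move, each old neighbor is kept with probability $p$ and its weighted degree grows by at most $1$. The previously marked node contributes at most $(X+1)^\theta$. This gives the second inequality.

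**Step 3: Proof of (i).** Take $\omega\equiv1$. Since $p<\lambda$, we can choose $\theta\le1$, $\delta$ and $\alpha$ with $\max(p,\Lambda+\delta)<\alpha<\lambda-\delta$. For a large constant $B$, the variable $Y=F+BX\ge1$ satisfies
$$\mathcal L_0Y\le\alpha Y+B,\qquad \mathbf E_*Y'\le e^{-(\lambda-\delta)}Y+B.$$
By concavity, for $0<\zeta<1$ the full drift of $Y^\zeta$ is at most
$$\big(\zeta\alpha+e^{-\zeta(\lambda-\delta)}-1\big)Y^\zeta+2B.$$
The bracket is negative for small $\zeta$. The expected change in one step of the jump chain is the drift divided by $n+1$. Hence $\sup_n\mathbf EY(t_n)^\zeta<\infty$, which proves (i).

**Step 4: Growth rates.** Suppose $Y\ge0$ satisfies $\mathcal L_0Y\le\alpha Y+R$ and $\mathbf E_*Y'\le e^{-\lambda'}Y+R$, where $0\le R(s)\le e^{(\varrho+o(1))s}$ almost surely. Then
$$\limsup_{s\to\infty} s^{-1}\log Y(s)\le\max(\alpha-\lambda',\varrho)\quad\text{almost surely}.\tag{7}$$
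Indeed, take $\alpha'>\max(\alpha,\lambda'+\varrho)$. The drift of $Ye^{\lambda'J(s)-\alpha's}$ is at most $CRe^{\lambda'J(s)-\alpha's}$, which is almost surely integrable because $J(s)/s\to1$. A nonnegative process with such a drift is almost surely bounded. To see this, subtract the integral, stop when the integral reaches a fixed level, and apply supermartingale convergence.

Now let $p>p_c$. Apply (7) to $X$, then to $F$, and let $\delta\to0$. This gives
$$\limsup s^{-1}\log F(s)\le\max(\Lambda-\lambda,\ \kappa,\ \theta\kappa).$$
For $a\in[a_*,p)$, choose $\theta$ by $p^{1+\theta}=a$. Then
$$\Lambda-\lambda=\theta(g-\lambda a)+\phi(a).\tag{8}$$
By (3), both choices of $g$ satisfy $g-\lambda a\ge\kappa$ and $g\ge p\lambda$. The first inequality gives $\Lambda-\lambda\ge\theta\kappa$. The second gives $\Lambda-p\ge\theta(g-p\lambda)\ge0$, that is, $\Lambda-\lambda\ge\kappa$. Therefore $F(t_n)\le n^{\Lambda-\lambda+o(1)}$ almost surely.

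**Step 5: Proof of (ii) and (iii).** For (ii), use the first weights and $a=b$. Then $\theta\le1$, and either $\theta=1$ or $\phi(b)=0$. In both cases (8) equals $\theta\sigma$, which proves (ii).

For (iii), use the second weights and $a=a_*$. Now (8) equals $\theta(1-\tau_{\rm opt})$. Let $U_n$ consist of the nodes $x$ such that, at time $t_n$,
$$\omega(x)\ge n^{-\varepsilon}\qquad\text{and}\qquad d_\omega(y)\le n^{1-\tau_{\rm opt}+\varepsilon}\ \text{ for all }y\sim x.$$
The bound on the number of neighbors in $U_n$ is immediate. The mark satisfies the second condition w.h.p. by Step 4.

Choose $K$ so that, with probability at least $1-\beta$, $J(s)\le(1+\varepsilon)s+K$ for all $s$. On this event the marked node is always admissible and $\omega(v)=n^{-\lambda\varepsilon+o(1)}$. As $\lambda<1$, the first condition then holds for large $n$. ∎

### C. A second moment estimate for paths

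Let $o_0,\dots,o_\ell$, with $\ell\ge2$, be a path of distinct nodes at time $0$. Condition on the genealogy. Let $\mu_i$ be a measure of type $(\gamma_i,\eta_i)$ on the rays of $o_i$, chosen independently of the future coins, and put $\mu=\prod_i\mu_i$. For $\mathbf x=(x_0,\dots,x_\ell)$ and $t\ge0$, define
$$I(\mathbf x)=\prod_{i=1}^\ell\frac{\mathbf 1\{x_{i-1}(t)\sim x_i(t)\}}{p^{|x_{i-1}|_t+|x_i|_t}},\qquad Z=\int I\,d\mu,$$
$$w_j(y,z)=\int I(\mathbf x)\,\mathbf 1\{x_{j-1}(t)=y,\ x_j(t)=z\}\,d\mu .$$
For $S\subset\{0,\dots,\ell\}$, put
$$\Phi(S)=\sum_{i\in S}\eta_i-\lambda\sum_{\{i-1,i\}\subset S}(\gamma_{i-1}+\gamma_i).$$
Let $\Phi_j$ be the minimum of $\Phi$ over intervals containing $\{j-1,j\}$. Call an endpoint $i\in\{0,\ell\}$ *pinned* if $\mu_i$ is a point mass and $\eta_i=0$.

**Lemma C.1.** Suppose $\Phi>0$ on every nonempty interval except pinned singletons, and let $\delta>0$. If $\varepsilon$ is small enough, then for each $K$ there is a $C$, independent of $t$ and of the genealogy, such that
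$$\mathbf EZ=1,\qquad \mathbf EZ^2\le C,\qquad \mathbf E\|w_j\|_2^2\le Ce^{-(\Phi_j-\delta)t}.$$
The expectations are over the coins. The required smallness of $\varepsilon$ depends only on $\delta$, $p$ and the types.

*Proof.* The nodes $x_{i-1}(t)$ and $x_i(t)$ are adjacent exactly when one specified coin shows heads for each move of either ray. Different values of $i$ use different coins. Hence $\mathbf EI(\mathbf x)=1$. Moreover, $\mathbf E[I(\mathbf x)I(\mathbf x')]=e^{\lambda m}$, where $m$ is the number of coins that $\mathbf x$ and $\mathbf x'$ share.

Let $k_i$ be the last integer time in $[0,t]$ at which $x_i$ and $x_i'$ agree. A coin for edge $i$ can be shared only while both pairs of rays agree. By (5),
$$m\le C+\sum_{i=1}^\ell(\gamma_{i-1}+\gamma_i+2\varepsilon)\min(k_{i-1},k_i).$$
Under $\mu\times\mu$ the $k_i$ are independent. A pinned index has $k_i=\lfloor t\rfloor$. For any other index, $k_i=k$ has probability at most $Ke^{-(\eta_i-\varepsilon)k}$. So a given vector $(k_i)$ contributes to $\mathbf EZ^2$ at most
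$$C\exp\Big(-\sum_{k=1}^{\lfloor t\rfloor}\Phi^\varepsilon(\{i:k_i\ge k\})\Big).\tag{9}$$
Here $\Phi^\varepsilon$ is $\Phi$ with each $\gamma_i$ increased by $\varepsilon$ and each unpinned $\eta_i$ decreased by $\varepsilon$.

The function $\Phi^\varepsilon$ is additive over the maximal intervals of a set. For small $\varepsilon$, it vanishes on pinned singletons and is at least some $c_0>0$ on all other nonempty intervals. If $k^*$ is the largest unpinned $k_i$, then (9) is at most $Ce^{-c_0k^*}$. At most $(1+k^*)^{\ell+1}$ vectors have a given $k^*$, so $\mathbf EZ^2\le C$.

Only vectors with $k_{j-1}=k_j=\lfloor t\rfloor$ contribute to $\mathbf E\|w_j\|_2^2$. For these, each summand in (9) is at least $\Phi_j-\delta/2$ when $\varepsilon$ is small. There are at most $(1+t)^{\ell+1}$ vectors, and the last bound follows. ∎

For $f\ge0$ on the nodes at time $t$, write
$$\mathcal E(f)=\sum_{\{y,z\}\text{ an edge}}(f(y)-f(z))^2,\qquad \|f\|^2=\sum_y\deg(y)f(y)^2,\qquad f_i=\int I(\mathbf x)f(x_i(t))\,d\mu.$$
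The weight $w_j$ is supported on edges, each in one orientation. Cauchy–Schwarz gives
$$|f_j-f_{j-1}|\le\|w_j\|_2\,\mathcal E(f)^{1/2},\qquad f_j\le\|w_j\|_2\,\|f\|.\tag{10}$$

We will average $Z$, $w_j$ and $f_i$ over $L$ paths that are disjoint except for one or both endpoints. Inequality (10) persists for the averages, and so does the bound on $\mathbf E\|w_j\|_2^2$, by convexity. If the shared endpoints are pinned, the individual variables $Z$ are independent, because they use different coins. Their average then has variance at most $C/L$.

Two choices of types are needed. Put $c=p(1-\lambda)$, which is positive for $p>1/2$.

**Profile A** ($p>p_c$ and $a_*<a\le p$). The types are
$$(1,0),\quad(a,H(a)),\quad(p,H(p)),\ \dots,\ (p,H(p)),\quad(1,\eta_\ell),\qquad \eta_\ell\in\{0,1\}.$$
Index $0$ is pinned, and so is index $\ell$ when $\eta_\ell=0$. Using $H(p)=p+p\lambda$, we obtain
$$\begin{aligned}
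\Phi([0,1])&=\phi(a),\\
\Phi([0,j])&=\psi(a)+(j-2)c &&(2\le j<\ell),\\
\Phi([i,j])&=2p+(j-i-1)c &&(2\le i<j<\ell),\\
\Phi([i,\ell])&=\eta_\ell+\kappa+(\ell-1-i)c &&(2\le i<\ell).
\end{aligned}$$
Also $\Phi([1,j])=\Phi([0,j])+\lambda(1+a)$, and $\Phi([0,\ell])\to\infty$ as $\ell\to\infty$. Thus Lemma C.1 applies for all large $\ell$. When $\eta_\ell=1$, (2) and (3) give, for large $\ell$,
$$\Phi_j\ge\psi(a)\ \ (j\ge2),\qquad \Phi_{\ell-1}\ge2p,\qquad \Phi_\ell\ge1+\kappa.\tag{11}$$

**Profile B** ($p>1/2$). Index $0$ is pinned to the ray that never moves, of type $(0,0)$. All other indices have type $(p,H(p))$. Then $\Phi([0,j])=p+(j-1)c$ for $j\ge1$, and $\Phi([i,j])\ge2p$ for $1\le i<j$. Lemma C.1 applies, and for large $\ell$,
$$\Phi_j\ge p\ \ (j\ge1),\qquad\Phi_\ell\ge2p.\tag{12}$$

### D. Functions of small energy

**Lemma D.1.** Let $p>p_c$ and $\beta>0$, and consider the two-mark process. For all large $\ell$ and every $L'$, the following holds with probability at least $1-\beta$. At some integer time, the marks are on different nodes and are joined by $L'$ internally disjoint paths of length $\ell$.

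*Proof.* We first show that the distance between the marks is almost surely bounded in time. Consider either mark, and let $E$ be the event that it eventually stays within bounded distance of some fixed node.

At any integer time after the marks separate, there is a probability bounded below that, during the next unit of time, the marks stay still and ordinary births create a line of descent of length $\ell_0$ from the marked node. Apply Profile A to this path, with $\ell_0$ large, $a=p$ and $\eta_{\ell_0}=0$. Pin one end to the mark's ray and the other to the ray that never moves. By Lemma A.2, the required measures exist with probability bounded below. When they exist, Lemma C.1 gives $\mathbf P(Z>0)\ge1/C$ for every $t$.

The events $\{Z>0\}$ decrease in $t$, since later adjacency requires all the earlier coins to show heads. So $Z>0$ for all $t$ with probability at least $1/C$, and then $E$ occurs. The conditional probability of $E$ is thus bounded below at all large integer times. Lévy's zero–one law gives $\mathbf P(E)=1$. Distances between fixed nodes never increase, so the distance between the marks is bounded.

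Choose $\ell$ so that this distance is always at most $\ell$ with probability at least $1-\beta$. A path $z_0,z_1,\dots$ between the marks can be lengthened by inserting a child of $z_0$ that is joined to $z_1$. A path of length $\ell$ can be copied by creating children $z_1',\dots,z_{\ell-1}'$ of its interior nodes in order, with $z_i'$ joined to $z_{i-1}'$ and $z_{i+1}$, where $z_0'=z_0$.

A bounded number of prescribed births and coins, with no mark moving, therefore creates the required paths within one unit of time. This has conditional probability bounded below whenever the marks are distinct and within distance $\ell$. The conditional Borel–Cantelli lemma completes the proof. ∎

**Lemma D.2.** Let $\delta>0$, and let $f$ be a $[0,1]$-valued function on the nodes, determined by $(G_n,v)$.

(a) If $p>p_c$, then w.h.p. $v$ has a neighbor of generation at most $(a_*+\delta)\log n$.

(b) If $p>p_c$, $f=0$ on $N[v]$, and $\mathcal E(f)\le n^{\sigma-\delta}$ w.h.p., then $\mathbf Ef(u)\to0$.

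(c) If $p>p_c$, and $\mathcal E(f)\le n^{1+\kappa-\delta}$ and $\|f\|^2\le n^{2p-\delta}$ w.h.p., then $\mathbf Ef(u)\to0$.

(d) If $p>1/2$, $\mathcal E(f)$ is tight, and $\|f\|^2\le n^{2p-\delta}$ w.h.p., then $\mathbf Ef(u)\to0$.

*Proof of (a)–(c).* Use Profile A. For (a), take $a<a_*+\delta/2$. For (b) and (c), take $\psi(a)>\sigma-\delta/4$, which is possible by (2). Fix $\beta>0$ and choose constants in the following order.

1. Take $\ell$ large enough for Profile A, for (11) and for Lemma D.1.
2. Take $\varepsilon<\delta/4$ small enough for Lemma C.1 with error $\delta/4$, for both values of $\eta_\ell$.
3. Take $K$ from Lemma A.2, and let $C$ be the resulting constant in Lemma C.1.
4. Take $L\ge C/\beta^2$.
5. Take $L'$ so large that, with probability at least $1-\beta$, at least $L$ of $L'$ internally disjoint paths have the required measures in all their interior families. This is possible because those families are independent.

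Let $T_0$ be the first integer time described in Lemma D.1. Restart the clock at $T_0$, and put $t=t_n-T_0=\log n+O(1)$. Let $\mathcal G$ be generated by the history up to $T_0$, the entire genealogy, and the ray of $v$. Given $\mathcal G$, the ray of $u$ has law $\nu$ and is independent of the later coins.

Outside a $\mathcal G$-measurable event of probability at most $4\beta$, the time $T_0$ is finite, the ray of $v$ has type $(1,0)$, the measure $\nu'$ exists, and $L$ suitable paths exist. Work on this good event and average over those paths. Let $\mu_0$ be the point mass at the ray of $v$, and let $\mu_\ell=\nu'$.

Write $Z(x)$ for the averaged variable with the last endpoint pinned to the ray $x$. The variance bound gives
$$\mathbf E\Big[\int|Z(x)-1|\,\nu'(dx)\ \Big|\ \mathcal G\Big]\le\sqrt{C/L}\le\beta.\tag{13}$$
In particular, $\int Z\,d\nu'>0$ with conditional probability at least $1-\beta$. In that case $v$ has a neighbor $x_1(t)$ of generation at most $(a+\varepsilon)t+O(1)$. Since $\beta$ is arbitrary, (a) follows.

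For (b) and (c), note that $f_\ell=\int Z(x)f(x(t))\,\nu'(dx)$. Hence
$$\mathbf E[f(u)\mid\mathcal G,\text{ coins}]\le\beta+\int|Z-1|\,d\nu'+f_\ell.\tag{14}$$

In case (b), $I(\mathbf x)>0$ forces $x_1(t)\sim v$, so $f_1=0$. Lemma C.1, (11) and Markov's inequality give $\|w_j\|_2^2\le n^{-\sigma+3\delta/4}$ w.h.p. for $j\ge2$. By (10),
$$f_\ell\le\sum_{j=2}^\ell\|w_j\|_2\,\mathcal E(f)^{1/2}\to0\quad\text{in probability}.$$

In case (c), the same tools give
$$f_\ell\le\|w_\ell\|_2\,\mathcal E(f)^{1/2}+\|w_{\ell-1}\|_2\,\|f\|\to0\quad\text{in probability}.$$

Since $f\le1$, (13) and (14) yield $\limsup\mathbf Ef(u)\le6\beta$ in both cases.

*Proof of (d).* Use the unmarked process and number the nodes in order of arrival. Fix a node $k$. Almost surely, it eventually starts $L'$ otherwise disjoint lines of descent of length $\ell$. Restart the clock at that time and use Profile B, with error smaller than $\min(p,\delta)/2$ in Lemma C.1.

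Taking $L$ and then $L'$ large, we obtain $L$ suitable paths whose averaged $Z$ is at least $1/2$ with probability as close to $1$ as desired. By (10) and (12),
$$Zf(k)=f_0\le\sum_{j=1}^\ell\|w_j\|_2\,\mathcal E(f)^{1/2}+\|w_\ell\|_2\,\|f\|\to0\quad\text{in probability}.$$
Thus $f(k)\to0$ in probability for each fixed $k$.

Now fix $m\ge n_0$. For $z>m$, let $M_z$ be the number of descendants of $z$ in $G_n$, including $z$. Follow the parent edges from each node until they reach $\{1,\dots,m\}$. The parent edge of $z$ is used $M_z$ times, so
$$\frac1n\sum_xf(x)\le\max_{k\le m}f(k)+\Big(\sum_{z>m}\frac{M_z^2}{n^2}\Big)^{1/2}\mathcal E(f)^{1/2}.$$
The Pólya urn identity $\mathbf E[M_z(M_z+1)]=2n(n+1)/(z(z+1))$ bounds the expectation of the sum in parentheses by $2/m$. Let $n\to\infty$ and then $m\to\infty$, using the tightness of $\mathcal E(f)$. ∎

### E. Proof of Theorem II.1

The target is uniform given the unmarked history and the protocol's sequence.

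*Part 1.* Let $U$ be the set of nodes $x$ with $\operatorname{vol}(N[x])\le B$. If $y\in N[x]$ for some $x\in U$, then $\deg y\le B$. So each visited node detects at most $B+1$ targets in $U$, and
$$\mathbf P(\Delta\le\varepsilon n)\le\mathbf P(v\notin U)+(\varepsilon+1/n)(B+1).$$
Choose $B$ by Lemma B.1(i), and then choose $\varepsilon$.

*Part 2.* The same count with the set $U_n$ of Lemma B.1(iii) gives
$$\mathbf P(\Delta\le n^{\tau_{\rm opt}-\delta})\le\beta+o(1)+\frac{(n^{\tau_{\rm opt}-\delta}+1)(n^{1-\tau_{\rm opt}+2\varepsilon}+1)}n.$$
Take $\varepsilon<\min(\delta,\tau_{\rm opt})/2$. The last term tends to $0$, and $\beta$ is arbitrary.

*Part 3.* By Lemma A.1, the generation of a uniform node is a sum of independent Bernoulli variables with means $1/(j+1)$, $n_0\le j<n$. So $u$ and $v$ have depth $O(\log n)$ w.h.p. This gives $\Delta=O(n\log n)$ w.h.p., which settles $p<p_c$.

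For $0<a\le1$,
$$\mathbf E\sum_xa^{|x|}=n_0\prod_{j=n_0}^{n-1}(1+a/j)=O(n^a).$$
Hence the expected number of nodes of generation at most $a\log n+O(1)$ is $O(n^{H(a)})$. Let $p>p_c$ and $a>a_*$. By Lemma D.2(a), the search ends w.h.p. within $O(\log n)$ tours confined to these nodes. Let $a\downarrow a_*$ and use $H(a_*)=\tau_{\rm opt}$. ∎

### F. Proof of Theorem III.1

By (4) and Markov's inequality, for every $\delta>0$,
$$\operatorname{vol}(G_n)\le n^{\max(1,2p)+\delta}\quad\text{w.h.p.}\tag{15}$$

*Upper bound for $p<p_c$.* The commute time identity [12] bounds the expected hitting time of $v$ from $u$, given the graph, by $\operatorname{vol}(G_n)\operatorname{dist}(u,v)$. The distance is $O(\log n)$ w.h.p., by Appendix E. Now use (15) and Markov's inequality.

*Lower bound for $p\le1/2$.* This follows from Theorem II.1.

For the remaining cases, let $T\ge1$ and define
$$h(x)=\mathbf E_x\big[(1+1/T)^{-\Delta}\big],$$
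where the walk starts at $x$ and $(G_n,v)$ is fixed. Then
$$\mathbf P(\Delta\le T)\le e\,\mathbf Eh(u),\qquad \mathbf P(\Delta>T)\le2\,\mathbf E[1-h(u)].\tag{16}$$
We have $h=1$ on $N[v]$, and at every other node
$$\sum_{y\sim x}(h(x)-h(y))+\deg(x)h(x)/T=0.$$
So $h$ minimizes the convex functional $\mathcal E(f)+\|f\|^2/T$ among functions equal to $1$ on $N[v]$. Comparing $h$ with the constant $1$ and with the indicator of $N[v]$ gives
$$\mathcal E(h)+\|h\|^2/T\le\min\big\{\operatorname{vol}(G_n)/T,\ 2\operatorname{vol}(N[v])\big\}.\tag{17}$$
It suffices to treat small $\delta>0$.

*Lower bound for $1/2<p<p_c$.* Take $T=n^{2p-\delta}$. By Lemma B.1(i) and (17), $\mathcal E(h)$ is tight and $\|h\|^2\le n^{2p-\delta/2}$ w.h.p. Lemma D.2(d) gives $\mathbf Eh(u)\to0$. By (16), $\Delta>T$ w.h.p.

*Lower bound for $p>p_c$.* Take $T=n^{2p-\sigma-\delta}$. By Lemma B.1(ii) and (17), w.h.p.
$$\mathcal E(h)\le n^{\sigma+\delta/2},\qquad\|h\|^2\le n^{2p-\delta/2}.$$
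Since $\sigma<1+\kappa$ by (2), Lemma D.2(c) applies for small $\delta$. Again $\Delta>T$ w.h.p.

*Upper bound for $p>p_c$.* Take $T=n^{2p-\sigma+\delta}$. By (15) and (17), $\mathcal E(1-h)\le n^{\sigma-\delta/2}$ w.h.p. The function $1-h$ vanishes on $N[v]$, so Lemma D.2(b) gives $\mathbf E[1-h(u)]\to0$. By (16), $\Delta\le T$ w.h.p. ∎
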